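# MINIMAX REGRET FOR CENSORED INVENTORY CONTROL WITH PATHWISE SMOOTH CONTEXT-AWARE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online inventory control of a perishable product whose demand noise depends on $p$ features. When the noise CDF is only Lipschitz in the features, recent work obtains regret of order $T^{\frac{p+1}{p+2}}$, which is nearly linear for large $p$. We assume that each day's noise is a random $\beta$-Hölder function of the features, $\beta\ge1$, with bounded marginal densities. Its law is otherwise arbitrary, and the optimal order can still be merely Lipschitz. With known mean and features and a standard margin condition, we determine the minimax regret up to logarithmic factors for every fixed $p$ and $\beta$, both from censored sales and from stockout indicators. For random-coefficient (affine) noise the two rates are $T^{\frac{p-1}{2p}}$ and $T^{\frac{p}{2p+1}}$, so both exponents are below $1/2$ in every dimension. Sales give the same exponent as uncensored demand. Stockout indicators, and hence gradient feedback, are polynomially worse whenever $\beta>1$. The upper bounds allow adversarial contexts, and an unknown mean and feature map from a Lipschitz $d$-parameter family adds $\widetilde O(d)$. Without the margin condition, the minimax exponent for affine noise lies between $\frac34-\frac3{2p}$ and $\frac34-\frac1{4p}$.

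## 1 INTRODUCTION

A decision-maker (DM) who stocks a perishable product needs a quantile of demand, so the shape of the noise matters as much as the mean. Anonymous (n.d.) studies demand $D_t=f_*(x_t)+\epsilon_t$, where the CDF of $\epsilon_t$ is Lipschitz in a feature $z_t\in\mathbb R^p$. With uncensored demand and i.i.d. contexts, that paper proves regret $\widetilde O(\sqrt{\alpha T}+T^{\frac{p+1}{p+2}})$, where $\alpha$ measures the difficulty of learning the mean and the features. It removes the curse of dimensionality only under a Fourier decay condition that makes the feature density infinitely smooth. We ask whether the mechanism that produces context-aware noise can remove the curse instead.

Consider the sales of cold drinks. On a given day, the crowd that turns up responds smoothly to temperature. On another day, a different crowd has a different response curve. The noise is then $\epsilon_t=G_t(z_t)$ for a random smooth function $G_t$. The simplest case is the random-coefficient model $\epsilon_t=A_{t,0}+A_t^\top z_t$, in which $p+1$ arbitrarily dependent shocks enter with context-dependent loadings.

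Smooth response curves do not give a smooth optimal policy. The curves cross, and the quantile passes from one curve to another. Even for affine curves it has no uniform smoothness beyond Lipschitz (Appendix A.3). Nevertheless, it can be learned much faster than a Lipschitz function. Put $\kappa=(p-1)/\beta$, let $\beta=\infty$ denote the affine case, and define

$$\gamma_{\rm sales}=\max\left\{\frac{p}{2\beta+p},\ \frac{p-1}{2p-\kappa}\right\},\qquad \gamma_{\rm out}=\max\left\{\frac{1+\kappa}{3+\kappa},\ \frac{p}{2p+1-\kappa}\right\}.\tag{1}$$

We prove three results, for fixed $p,\beta$ and noise with bounded density.

- **Sales.** Under a margin condition, an algorithm that sees only censored sales has regret $\widetilde O(\alpha+T^{\gamma_{\rm sales}})$. Given predictions of the mean and features, it runs in time polynomial in $T$. Every policy has worst-case regret $\Omega(T^{\gamma_{\rm sales}})$, even with uncensored demand.
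- **Stockouts.** Under the same condition, stockout indicators allow regret $\widetilde O(\alpha+T^{\gamma_{\rm out}})$ and force regret $\Omega(T^{\gamma_{\rm out}})$. Since $\gamma_{\rm out}>\gamma_{\rm sales}$ for all $\beta>1$, online gradient descent is polynomially suboptimal over any policy class.
- **No margin.** The sales algorithm still has regret $\widetilde O(\sqrt{\alpha T}+T^{(1+\gamma_{\rm sales})/2})$. This exponent is below $\frac{p+1}{p+2}$ for all $\beta>1$. For affine noise we prove a lower bound whose exponent has the same limit $3/4$ as $p\to\infty$.

For affine noise, the exponents of $T$ compare as follows.

| Bound | Margin | Exponent | $p=1$ | $p\to\infty$ |
|---|---|---|---|---|
| Anonymous (n.d.), uncensored | no | $\frac{p+1}{p+2}$ | $2/3$ | $1$ |
| Theorem 1, sales | no | $\frac{3p-1}{4p}$ | $1/2$ | $3/4$ |
| Classical Lipschitz quantile regression | yes | $\frac{p}{p+2}$ | $1/3$ | $1$ |
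| Theorem 2, stockouts (tight) | yes | $\frac{p}{2p+1}$ | $1/3$ | $1/2$ |
| Theorem 1, sales (tight) | yes | $\frac{p-1}{2p}$ | $0$ | $1/2$ |

The main idea is to split the probability of meeting demand according to the size of the leftover inventory. The part due to leftovers of size about $\tau$ is visible in sales data, has variance $O(\tau)$, and is nearly polynomial in the features at scale $\tau$. Thus the parts that vary rapidly with the features carry little noise. A stockout indicator reveals only the sum of the parts and loses this advantage.

### 1.1 LITERATURE REVIEW

Gradient methods for censored demand go back to Huh & Rusmevichientong (2009). Ding et al. (2024) extend them to linear demand with context-independent noise. Besbes & Muharremoglu (2013) study the cost of censoring without contexts, and Han et al. (2026) study nonparametric contextual pricing and stocking. Our setup follows Anonymous (n.d.). Our noise class is a subclass of the Lipschitz class used there, so our upper bounds do not conflict with its lower bound.

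Random-coefficient models go back at least to Hildreth & Houck (1968), and their nonparametric study to Beran & Hall (1992). That literature mostly estimates the coefficient law, which is an ill-posed problem (Holzmann & Meister, 2020; Gaillac & Gautier, 2022). Without smoothness of this law, Lim et al. (2025) obtain sliced Wasserstein rates whose exponents vanish as the dimension grows. Hoderlein & Mammen (2007) study identification when response curves cross. The classical rate $T^{\frac{p}{2\beta+p}}$ (Stone, 1982; Chaudhuri, 1991) requires the target function itself to be $\beta$-smooth. Similarly, Tang & Yang (2025) assume that the conditional density is smooth in the covariates. Neither property follows from our assumptions.

We borrow several tools: the ridge forecaster of Vovk (2001) and Azoury & Warmuth (2001), multiplicative updates with second-order bounds (Littlestone, 1988; Cesa-Bianchi et al., 2007), algorithmic chaining (Gaillard & Gerchinovitz, 2015), Maurey's sampling argument (Pisier, 1981), and randomization between adjacent forecasts (Foster, 1999). The lower bounds combine Assouad's (1983) method with nearly orthogonal ridge functions, as used by Candès (1998) and Siegel & Xu (2024).

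**Notations** Constants $c,C$ may depend on $p,\beta$ and on the model constants $H,L,\lambda,\rho$ below. The notation $\widetilde O$ also hides powers of $\log T$, whose degree may depend on $p$. We write $k=\lceil\log_2T\rceil$, and $[x]_2$ for the largest integer power of $2$ not exceeding $x$. We set $1/\infty=0$ and assume throughout that $T$ exceeds a large constant.

## 2 PROBLEM SETUP

At time $t\le T$ the environment chooses a context $x_t$, possibly depending on the past. The context determines a mean $m_t=f_*(x_t)\in[0,1]$ and a feature $z_t\in[0,1]^p$. The DM orders $c_t\in[0,1]$, and the demand is

$$D_t=m_t+G_t(z_t)\in[0,1].$$

Here $G_t$ is a fresh independent copy of a random function $G$ on $[0,1]^p$, with unknown law and $\mathbb E\,G(z)=0$. Write $Q(u;z)=\mathbb P(G(z)\le u)$ and $F_t(c)=Q(c-m_t;z_t)$.

Leftovers perish. We scale the unit holding and lost-sale costs to $1-\rho$ and $\rho\in(0,1)$. The conditional expected cost $\ell_t$ then satisfies $\ell_t'=F_t-\rho$, and the regret is

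$$\mathsf{Reg}=\mathbb E\sum_{t\le T}\Big[\ell_t(c_t)-\min_c\ell_t(c)\Big].$$

After each period the DM sees the *demand* $D_t$, the *sales* $\min\{c_t,D_t\}$, or only the *stockout indicator*, which we code as $\mathbb 1[D_t<c_t]$. A subgradient of the realized cost at $c_t$ is $\mathbb 1[D_t<c_t]-\rho$. A policy that learns only from these subgradients therefore uses stockout feedback.

**Assumption 1** (Lipschitz CDF). *For every $z$, the function $Q(\cdot;z)$ is $L$-Lipschitz, where $L\ge1$.*

**Assumption 2** (Smooth paths). *If $1\le\beta<\infty$, then almost surely $G$ and its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $H$, and those of top order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $H$. If $\beta=\infty$, then $G$ is affine with coefficients bounded by $H$.*

**Assumption 3** (Advisors). *Before each order, each of $n$ advisors announces a pair $(\widehat m_t,\widehat z_t)\in[0,1]^{1+p}$. For one fixed advisor, the errors $\xi_t=|\widehat m_t-m_t|+\|\widehat z_t-z_t\|_2$ satisfy $\log n+\mathbb E\sum_t\xi_t^2\le\alpha$.*

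The DM knows $p,\beta,H,L$, but neither $\alpha$ nor the good advisor. Known means and features correspond to $n=1$ and $\alpha=0$. The oracle setting of Anonymous (n.d.) has $n=1$. If the mean and feature maps belong to a family that is uniformly Lipschitz in a bounded parameter in $\mathbb R^d$, a $1/T$-net of parameters gives $n=T^{O(d)}$ and $\alpha=O(d\log T)$. This last choice needs no uncensored data.

**Assumption 4** (Margin). *With $q(z)$ the $\rho$-quantile of $Q(\cdot;z)$, we have $|Q(u;z)-\rho|\ge\lambda\min\{|u-q(z)|,1\}$ for all $u,z$, where $\lambda>0$.*

This holds when the density is bounded below on a fixed neighborhood of the quantile. We use it only where stated.

Define the service-level gap $\Delta_t=|F_t(c_t)-\rho|$ and $\mathsf{Err}=\mathbb E\sum_t\Delta_t^2$. The regret in period $t$ is the integral of $|F_t-\rho|$ between $c_t$ and an optimal order. Since $F_t$ is monotone and $L$-Lipschitz,

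$$\frac{\mathsf{Err}}{2L}\le\mathsf{Reg}\le\sqrt{T\,\mathsf{Err}},\qquad\text{and}\qquad\mathsf{Reg}\le\frac{\mathsf{Err}}{\lambda}\ \text{ under Assumption 4.}\tag{2}$$

## 3 ALGORITHMS WITH MATCHING UPPER BOUNDS

Assumptions 1–3 are in force in this section. We record two consequences.

First, $G$ is $C$-Lipschitz. Hence $Q$ is $C$-Lipschitz in $w=(u,z)$ for the distance $|u-u'|+\|z-z'\|_2$.

Second, let $\mathcal P$ be the set of polynomials in $z$ with coefficients in $T^{-1}\mathbb Z\cap[-C,C]$ and degree at most $\bar d$. Here $\bar d=\lceil\beta\rceil$, or $\bar d=1$ if $\beta=\infty$. Then $|\mathcal P|\le T^C$. For a dyadic cube $I$ with side $s$ and center $z_I$, rounding the Taylor polynomial of $G$ at $z_I$ gives a random $P_I\in\mathcal P$ with

$$\sup_I|G-P_I|\le C(s^\beta+1/T).\tag{3}$$

The term $s^\beta$ is absent if $\beta=\infty$.

### 3.1 DECOMPOSITION OF THE LEFTOVER INVENTORY

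Let $\chi$ be the CDF of $1+(U_1+\dots+U_k)/k$, with independent $U_i$ uniform on $[0,1]$. It rises from $0$ to $1$ on $[1,2]$. Differentiating a convolution with one uniform factor gives $k$ times a finite difference, so $|\chi^{(l)}|\le\frac12(2k)^l$ for $1\le l\le k$ (almost everywhere when $l=k$). Define the *bands*

$$\psi_j(x)=\chi(2^{j+1}x)-\chi(2^jx),\qquad\tau_j=2^{1-j}.$$

Then $\psi_j\ge0$ vanishes outside $(0,\tau_j)$, and $|\psi_j^{(l)}|\le(8k/\tau_j)^l$ for $0\le l\le k$.

Fix an accuracy $\varepsilon\in[T^{-1/2},1]$. We use the indices $j\ge0$ with $\tau_j\ge\varepsilon$, of which there are at most $k+1$. Put

$$R_j(u,z)=\mathbb E\,\psi_j(u-G(z)),\qquad v_j=\min\{L\tau_j,1\}\asymp\tau_j.$$

We have $0\le R_j\le v_j$. Each $R_j$ is a difference of two averages of shifts of $Q$, so it is $C$-Lipschitz uniformly in $j$. For $x\le1$, the sum $\sum_j\psi_j(x)$ telescopes to a number in $[0,1]$, which is $0$ for $x\le0$ and $1$ for $x\ge\varepsilon$. Therefore

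$$\Big|F_t(c)-\sum_jR_j(c-m_t,z_t)\Big|\le L\varepsilon\qquad\text{for }c\in[0,1].\tag{4}$$

The label $y_{j,t}=\psi_j(c_t-D_t)$ depends only on the leftover $(c_t-D_t)^+$, so sales reveal it. Its conditional mean is $r_{j,t}=R_j(c_t-m_t,z_t)$, and its conditional second moment is at most $r_{j,t}\le v_j$.

We need to learn $R_j$ only near the optimal order. Call $w\in[-1,1]\times[0,1]^p$ *$j$-central* if $|Q(w)-\rho|\le k^3\tau_j$. Let $w_t=(c_t-\widehat m_t,\widehat z_t)$ be the point supplied by the good advisor. Then

$$|r_{j,t}-R_j(w_t)|\le C\xi_t,\qquad\tau_j\,\mathbb 1[w_t\text{ is not }j\text{-central}]\le k^{-3}(\Delta_t+C\xi_t).\tag{5}$$

We give two representations of $R_j$. Both are proved in Appendix B.

#### 3.1.1 LOCAL POLYNOMIALS

Partition $[-1,1]\times[0,1]^p$ into boxes with $u$-side $[c_0\tau_j/k]_2$ and $z$-sides $[\min\{c_0\tau_j/k,\varepsilon^{1/\beta}\}]_2$, for a small constant $c_0$. A box is *central* if it contains a $j$-central point. Rescale each box to $[-1,1]^{p+1}$, and let $\varphi(w)$ list the monomials of degree at most $k\bar d$ in the rescaled coordinates. Its dimension is $d_0=\widetilde O(1)$.

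**Lemma 3.1.** *Each box $B$ has a vector $\theta_B$ and a number $\nu_B\le C\tau_j$ such that:*

*(a) $\|\theta_B\|_1\le2\nu_B$, and $|R_j-\theta_B^\top\varphi|\le Ck\varepsilon$ on $B$.*

*(b) $R_j\le\nu_B$ at all points within distance $\tau_j$ of $B$.*

*(c) The sum of $\nu_B$ over central boxes is $\widetilde O(\tau_j^{1-p}+\varepsilon^{-p/\beta})$. Under Assumption 4, there are $\widetilde O(\tau_j^{-p}+\varepsilon^{-p/\beta})$ central boxes.*

#### 3.1.2 MIXTURES OF LOCAL PATHS

Narrow bands have too many boxes, so we also represent $R_j$ as a mixture. Let $\mathcal D_j$ be the indexed list of functions

$$\mathbb 1[z\in I]\,\psi_j(u-P(z))\qquad\text{and}\qquad\mathbb 1[z\in I]\,\big(\psi_j(u-P(z))-\psi_j(u-P'(z))\big),$$

where $P,P'\in\mathcal P$ and $I$ is a dyadic cube of side at least $[\varepsilon^{1/\beta}]_2$. These functions take values in $[-1,1]$, and $|\mathcal D_j|\le T^C$.

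**Lemma 3.2.** *There are at most $k+1$ weight vectors $\mu_s\in[0,1]^{\mathcal D_j}$ with disjoint supports, and numbers $M_s,W_s$ not depending on the law of $G$, such that:*

*(a) The function $\bar R_j=\sum_s\sum_\phi\mu_s(\phi)\phi$ satisfies $|\bar R_j-R_j|\le Ck\varepsilon$ at $j$-central points, and $|\bar R_j-R_j|\le Ck\tau_j$ everywhere.*

*(b) $\sum_\phi\mu_s(\phi)\le M_s$, and $\sum_\phi\mu_s(\phi)\phi(w)^2\le W_s$ for all $w$.*

*(c) $M_s=\widetilde O(\varepsilon^{-p/\beta})$, $W_s=\widetilde O(1)$, and $M_sW_s=\widetilde O\big(\tau_j^{1-\kappa}+\varepsilon^{2-p/\beta}+\varepsilon^{2-\kappa}/\tau_j\big)$.*

### 3.2 ALGORITHM

For each band and each advisor we run two learners. Their input at a candidate order $c$ is $w=(c-\widehat m_t,\widehat z_t)$. Both clip their forecasts to $[0,v_j]$.

The *ridge learner* treats each box separately. Let $(\varphi_i,y_i)$ be the past observations in the box containing $w$. Its raw forecast is

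$$\varphi(w)^\top\Big(\frac{d_0}{v_j}\mathrm{Id}+\varphi(w)\varphi(w)^\top+\sum_i\varphi_i\varphi_i^\top\Big)^{-1}\sum_iy_i\varphi_i.$$

The *mixture learner* keeps a weight $\pi_t(\phi,\eta)$ for each $\phi\in\mathcal D_j$ and $\eta\in\{2^{-1},\dots,2^{-k}\}$, initially $1/(4T|\mathcal D_j|)$. Its raw forecast is $\sum\pi_t(\phi,\eta)\phi(w)$. After a clipped forecast $\widehat r$ and a label $y$, it multiplies each weight by $1+\eta(y-\widehat r)\phi(w)$.

We combine forecasters by *exponential weights*: we average them with weights proportional to $\exp(-\frac12\times\text{past squared loss})$. For $n'$ forecasters, with forecasts and labels in $[0,1]$, the total squared loss exceeds that of each forecaster by at most $2\log n'$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Taking expectations gives the same comparison for the squared distance to the conditional mean of the label.

---

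**Algorithm 1:** Inventory control from sales

Set $\varepsilon=T^{-1/(2+p/\beta)}$. For $t=1,\dots,T$:

1. For each band $j$ and each $c\in\{0,\frac1T,\dots,1\}$, combine the $2n$ learners of band $j$ by exponential weights into a forecast $\widehat r_{j,t}(c)$. Put $\widehat F_t=\sum_j\widehat r_{j,t}$.
2. If $\widehat F_t(0)\ge\rho$, order $0$. Otherwise, if $\widehat F_t(1)\le\rho$, order $1$. Otherwise, find adjacent grid points with $\widehat F_t(c^-)<\rho\le\widehat F_t(c^+)$, and randomize between them so that $\widehat F_t(c_t)$ has mean $\rho$.
3. Observe the sales. Update the learners and weights of each band $j$ at $c_t$ with the label $y_{j,t}$.

---

**Lemma 3.3.** *For any forecast functions $\widehat F_t$, Step 2 guarantees*
$$\mathsf{Err}\le2\,\mathbb E\sum_t\big(\widehat F_t(c_t)-F_t(c_t)\big)^2+2L^2/T.$$

*Proof.* We have $F_t(0)=0$ and $F_t(1)=1$. So in the first two cases, $\Delta_t\le|\widehat F_t(c_t)-F_t(c_t)|$. In the third case, let $\mathbb E'$ average over the randomization. The two values of $F_t$ differ by at most $L/T$, so $\Delta_t\le|\mathbb E'[F_t(c_t)-\widehat F_t(c_t)]|+L/T$. Square and apply Jensen's inequality. $\square$

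### 3.3 ONLINE REGRESSION WITH ERRORS

The two learners suit wide and narrow bands respectively. The next lemma is proved in Appendix C.

**Lemma 3.4.** *In Algorithm 1, consider the learners of band $j$ that use the good advisor. The expected total squared distance between their forecasts at $c_t$ and $r_{j,t}$ is at most*
$$Ck^{-4}\,\mathsf{Err}+\widetilde O\big(\alpha+T\varepsilon^2+E_j\big),$$
*where $E_j=\tau_j^{1-p}$ for the ridge learner and $E_j=(T\tau_j^{2-\kappa})^{1/2}$ for the mixture learner.*

### 3.4 REGRET UPPER BOUND ANALYSIS

**Theorem 1** (Sales). *Under Assumptions 1–3, Algorithm 1 uses only sales, makes $nT^{C}$ arithmetic operations, and satisfies*
$$\mathsf{Err}=\widetilde O(\alpha+T^{\gamma_{\rm sales}}),\qquad\mathsf{Reg}=\widetilde O\big(\sqrt{\alpha T}+T^{(1+\gamma_{\rm sales})/2}\big).$$
*If Assumption 4 also holds, then $\mathsf{Reg}=\widetilde O(\alpha+T^{\gamma_{\rm sales}})$.*

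*Proof.* We have $T\varepsilon^2=T^{p/(2\beta+p)}$. The two values of $E_j$ coincide at the width $\tau_*=T^{-1/(2p-\kappa)}$, where both equal $T^{(p-1)/(2p-\kappa)}$.

If $\tau_j\ge\tau_*$, the ridge value is at most this common value. If $\varepsilon\le\tau_j\le\tau_*$, the mixture value is at most the larger of its values at $\tau_*$ and $\varepsilon$, because it is a power of $\tau_j$. Its value at $\varepsilon$ is at most $(T\varepsilon^{2-p/\beta})^{1/2}=T\varepsilon^2$. So every band has a learner with $E_j\le T^{\gamma_{\rm sales}}$.

Exponential weights adds at most $2\log(2n)$ per band. Lemma 3.3, inequality (4), Lemma 3.4 and Cauchy–Schwarz over at most $k+1$ bands now give

$$\mathsf{Err}\le Ck^{-2}\,\mathsf{Err}+\widetilde O(\alpha+T^{\gamma_{\rm sales}}).$$

For large $T$ the first term can be moved to the left. The regret bounds follow from (2). The operation count holds because all grids, partitions and lists have size at most $T^C$. $\square$

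### 3.5 LEARNING FROM STOCKOUTS ALONE

With stockout feedback, all bands must be learned together from one label of constant variance.

**Theorem 2** (Stockouts). *Under Assumptions 1–4, with $\lambda$ known, some policy that sees only stockout indicators has $\mathsf{Reg}=\widetilde O(\alpha+T^{\gamma_{\rm out}})$.*

The policy below does not run in polynomial time.

*Proof.* Set $\Gamma=T^{\gamma_{\rm out}}$, $\varepsilon=T^{-1/(3+\kappa)}$ and $\tau_*=T^{-1/(2p+1-\kappa)}$. Then

$$\tau_*^{-p}=(T\tau_*^{1-\kappa})^{1/2}\le\Gamma,\qquad\varepsilon^{-p/\beta}\le T\varepsilon^2=(T\varepsilon^{1-\kappa})^{1/2}\le\Gamma.\tag{6}$$

We build a random comparator $f=\sum_jf_j$, independent of the interaction.

If $\tau_j\ge\tau_*$, let $f_j=\theta_B^\top\varphi$ on each central box, with coefficients rounded to $T^{-1}\mathbb Z$, and let $f_j=0$ elsewhere. By Lemma 3.1(c) and (6), this uses $\widetilde O(\Gamma)$ boxes.

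If $\tau_j<\tau_*$, then for each $s$ draw $\lceil\Gamma\rceil$ independent functions from $\mu_s/M_s$, placing any missing probability on the zero function. Multiply their average by $M_s$, and sum over $s$ to get $f_j$. Its mean is $\bar R_j$, and its variance at any point is at most $\sum_sM_sW_s/\Gamma$. Since $\varepsilon\le\tau_j\le\tau_*$ and $2-p/\beta\ge1-\kappa$, Lemma 3.2(c) gives $M_sW_s=\widetilde O(\tau_*^{1-\kappa}+\varepsilon^{1-\kappa})$. By (6), the variance is $\widetilde O(\Gamma/T)$.

Every realization of $f$ is a sum of $\widetilde O(\Gamma)$ terms from a known list with log-cardinality $\widetilde O(1)$. Let $\mathcal F$ be the class of all such sums, clipped to $[0,1]$. Then $\log|\mathcal F|=\widetilde O(\Gamma)$. The policy runs exponential weights over all pairs of an advisor and a member of $\mathcal F$, with labels $\mathbb 1[D_t<c_t]$. It applies Step 2 of Algorithm 1 to the resulting forecast $\widehat F_t$.

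By (4), (5) and part (a) of Lemmas 3.1 and 3.2, the mean of $f(w_t)$ over $f$ is within $Ck^{-1}\Delta_t+\widetilde O(\varepsilon+\xi_t)$ of $F_t(c_t)$. Clipping can only reduce the distance to $F_t(c_t)$. Averaging the exponential weights guarantee over $f$ and using Lemma 3.3 gives

$$\mathsf{Err}\le Ck^{-2}\,\mathsf{Err}+\widetilde O(\alpha+\Gamma).$$

Conclude by (2). $\square$

## 4 MINIMAX REGRET LOWER BOUNDS

In both theorems below, the features are i.i.d. and observed, and the mean is a known constant. Thus $\alpha=0$. The proofs are in Appendix A.

**Theorem 3** (Matching lower bounds). *Fix $p\ge1$, $\beta\in[1,\infty]$ and $\rho$. There are $H,L,\lambda,c>0$ such that the following holds for all large $T$, with suprema over noise laws satisfying Assumptions 1, 2 and 4 and with features uniform on $[0,1]^p$.*

*(a) Every policy that observes demand has $\sup\mathsf{Reg}\ge cT^{\gamma_{\rm sales}}$.*

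*(b) Every policy that observes only stockout indicators has $\sup\mathsf{Reg}\ge cT^{\gamma_{\rm out}}$.*

For $\beta>1$, each term of $\gamma_{\rm out}$ in (1) exceeds the corresponding term of $\gamma_{\rm sales}$. For the first terms this is because $1+\kappa>p/\beta$. For the second, adding one to the numerator and denominator increases a fraction below one. With one feature and affine noise, sales give polylogarithmic regret while gradient feedback forces $\Omega(T^{1/3})$.

**Theorem 4** (No margin). *Fix $p$ and $\rho$. There are $H,L,c>0$ such that, for all large $T$ and every policy that observes demand, some instance with discrete features satisfies Assumptions 1 and 2 with $\beta=\infty$ and has $\mathsf{Reg}\ge cT^{\frac34-\frac3{2p}}$.*

Together with Theorem 1, this places the exponent for affine noise without a margin between $\frac34-\frac3{2p}$ and $\frac34-\frac1{4p}$. We do not determine it exactly for general fixed $p$.

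# A PROOFS FOR LOWER BOUNDS IN SECTION 4

## A.1 AN ASSOUAD LEMMA WITHOUT ORTHOGONALITY

Let instances be indexed by $\sigma$, uniform on $\{\pm1\}^m$. Let $g_\sigma=\sum_i\sigma_ig_i$ for functions $g_i$ of the feature. Norms $\|\cdot\|$ are in $L_2$ of the feature law.

**Lemma A.1.** *Suppose $\|\sum_ib_ig_i\|^2\le\mathsf B\sum_ib_i^2$ for all $b\in\mathbb R^m$. Suppose also that flipping any one sign changes the law of the history by at most $\zeta$ in Kullback–Leibler divergence.*

*(a) The posterior mean $\bar g_t$ of $g_\sigma$ before period $t$ satisfies $\mathbb E\|\bar g_t\|^2\le m\mathsf B\zeta$.*

*(b) Suppose further that the demand CDF is $F_\sigma(u;z)=F_0(u;z)+\sum_i\sigma_iS_i(u;z)$, where $F_0(u_0;z)=\rho$, $S_i(u_0;\cdot)=g_i$, and $|\partial_u(F_\sigma-F_0)|\le\frac14\partial_uF_0$. If $m\mathsf B\zeta\le\frac12\sum_i\|g_i\|^2$, then $\mathbb E_\sigma\mathsf{Err}\ge\frac T{13}\sum_i\|g_i\|^2$.*

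*Proof.* (a) Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$. Revealing the other signs can only increase $\mathbb E\bar\sigma_i^2$. Given those signs, let $p_\pm$ be the two densities of the history. The second moment of the posterior mean is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\zeta.$$

Now apply the hypothesis with $b=\bar\sigma$.

(b) Put $g=g_\sigma(z_t)$ and $e=\rho-F_0(c_t;z_t)$. Integrating the derivative bound from $u_0$ to $c_t$ gives

$$\Delta_t\ge|g-e|-\tfrac14|e|\ge\tfrac34|g-e|-\tfrac14|g|.$$

The DM knows $e$ before period $t$'s demand, and $z_t$ is independent of $\sigma$ and the past. So $\mathbb E(g-e)^2\ge\mathbb Eg^2-\mathbb E\|\bar g_t\|^2\ge\frac12\mathbb Eg^2$, where $\mathbb Eg^2=\sum_i\|g_i\|^2$. Minkowski's inequality gives $\mathbb E\Delta_t^2\ge(\frac3{4\sqrt2}-\frac14)^2\,\mathbb Eg^2\ge\mathbb Eg^2/13$. $\square$

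By (2), Theorem 3 follows from lower bounds on $\mathsf{Err}$. We always bound $\zeta$ by the chain rule and the one-period $\chi^2$-divergence.

Fix a smooth $\Xi$ with compact support in $(0,1)$ such that $\Psi=\Xi^{(p)}$ satisfies $\Psi(\rho)\ne0$ and $|\Psi'|\le1/16$. Note that $\int\Psi=0$. Partition $[0,1]^p$ into dyadic cubes $I$ of side $s$. Let $\omega_I\in[0,1]$ be rescaled copies of a smooth bump, supported inside $I$ and equal to $1$ on the concentric cube of side $s/2$.

For $|e|\le1$, let $\Lambda(\cdot,e)$ be the inverse of $x\mapsto x+e\Psi(x)$ on $[0,1]$. It is jointly smooth. For $|e_I|\le\delta\le1$, the chain rule shows that derivatives of order $i\ge1$ of

$$z\mapsto\Lambda\Big(x,\sum_Ie_I\omega_I(z)\Big)\tag{7}$$

are $O(\delta s^{-i})$, uniformly in $x$. By interpolation, its $\beta$-Hölder seminorm is $O(\delta s^{-\beta})$.

## A.2 PROOF OF $\Omega(T^{p/(2\beta+p)})$

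Let $\beta<\infty$ and let $U$ be uniform on $[0,1]$. Take the demand $\Lambda(U,s^\beta\sum_I\sigma_I\omega_I(z))$. Its CDF on $[0,1]$ is $u+s^\beta\sum_I\sigma_I\omega_I(z)\Psi(u)$. Its mean is $1/2$, and its density lies in $[\frac{15}{16},\frac{17}{16}]$. With (7), this verifies Assumptions 1, 2 and 4.

Take $u_0=\rho$. The $s^{-p}$ functions $g_I=s^\beta\Psi(\rho)\omega_I$ are orthogonal, with a common squared norm $\mathsf B\asymp s^{2\beta+p}$. Also $\zeta\le CTs^{2\beta+p}$. Choose $s\asymp T^{-1/(2\beta+p)}$ so that $\zeta\le1/2$. Lemma A.1(b) gives $\mathbb E_\sigma\mathsf{Err}\ge cTs^{2\beta}\asymp T^{p/(2\beta+p)}$.

For $\beta=1$ both exponents in (1) equal $p/(p+2)$, so Theorem 3 is proved in that case.

## A.3 PROOF OF THE OTHER THREE TERMS

**Construction.** Let $\beta>1$. Take a small dyadic $\tau$ and $s=[\tau^{1/\beta}]_2$, so that $s\ge2\tau$. If $\beta=\infty$, there is one cube, and we set $\omega_I\equiv1$. Let $N$ be either $1$ or $s/\tau$. For $l\in\{0,\dots,N-1\}^{p-1}$ put $\theta_l=(1,l\tau/s)$, so that $\theta_l^\top z\in[0,p]$.

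Introduce a sign $\sigma_{I,l,i}$ whenever $0\le i<p/\tau$ and the slab $\{i\le\theta_l^\top z/\tau\le i+1\}$ meets $I$. There are $m\le CN^{p-1}s^{1-p}/\tau$ signs.

Draw $l$ uniformly, $U$ uniformly on $[0,p]$ and $V$ uniformly on $[1,2]$, independently. Let $X(z)\in[0,p]$ be the unique solution of

$$X+\tau\sum_{I,i}\sigma_{I,l,i}\,\omega_I(z)\,\Psi(X/\tau-i)=U.$$

With $\rho_0=\frac12\min\{\rho,1-\rho\}$, choose independently

$$Y(z)=\begin{cases}(X(z)-\theta_l^\top z)/V&\text{with probability }\rho_0,\\(\theta_l^\top z-U)/V&\text{with probability }\rho_0,\\\text{a constant uniform on }[-2p,0]&\text{with probability }\rho-\rho_0,\\\text{a constant uniform on }[0,2p]&\text{with probability }1-\rho-\rho_0.\end{cases}$$

The demand is $\frac12+Y(z)/(4p)$. We work on the $Y$-axis, which does not affect $\mathsf{Err}$.

**Assumptions.** Given $U$ and $l$, the function $X$ is a constant plus $\tau$ times a function of the form (7) with $\delta=1$. Since $\tau s^{-\beta}\le C$, Assumption 2 holds for finite $\beta$. If $\beta=\infty$, then $X$ is constant in $z$ and $Y$ is affine. Since $\int\Psi=0$, we have $\mathbb EX(z)=\mathbb EU$. So the mean demand depends on neither $z$ nor $\sigma$.

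The CDF of $Y(z)$ is $F_0+\sum\sigma_{I,l,i}S_{I,l,i}$, where $F_0$ is the CDF with all signs set to zero and

$$S_{I,l,i}(u;z)=a\,\omega_I(z)\,\mathbb E_V\Psi\Big(\frac{\theta_l^\top z+Vu}\tau-i\Big),\qquad a=\frac{\rho_0\tau}{pN^{p-1}}.$$

Under $F_0$ the first two branches mirror each other, so $F_0(0;z)=\rho$. On $[-2p,2p]$ we have $\rho_0/(2p)\le\partial_uF_0\le C$. The perturbation vanishes for $|u|>p$, and $|\partial_u(F_\sigma-F_0)|\le\rho_0/(8p)$. This gives Assumptions 1 and 4, and the derivative condition of Lemma A.1(b) with $u_0=0$.

**Signal.** Here $g_{I,l,i}(z)=a\,\omega_I(z)\Psi(\theta_l^\top z/\tau-i)$. Integrating over $z_1$ on the middle part of each cube gives

$$\sum\|g_{I,l,i}\|^2\ge ca^2N^{p-1}.\tag{8}$$

**Near orthogonality.** Different cubes give disjoint supports, so fix $I$. Substitute $x=z_1/\tau$ and $y=(z_2,\dots,z_p)/s$. Then $\theta_l^\top z/\tau=x+l^\top y$, and $y$ ranges over a unit cube. For $f_l(x)=\sum_ib_{l,i}\Psi(x-i)$, Plancherel's identity in $x$ gives

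$$\int\!\!\int_{\mathbb R}\Big|\sum_lf_l(x+l^\top y)\Big|^2dx\,dy=\int_{\mathbb R}\!\int\Big|\sum_l\widehat f_l(\xi)e^{2\pi\mathrm i\xi l^\top y}\Big|^2dy\,d\xi\le\int_{\mathbb R}\Big(1+\frac1{|\xi|}\Big)^{p-1}\sum_l|\widehat f_l(\xi)|^2d\xi.$$

For the last step, enlarge each side of the $y$-cube to $\lceil|\xi|\rceil$ periods of length $1/|\xi|$. On the enlarged cube the exponentials are orthogonal.

The weight is at most $C(1+|\xi|^{-2p})$. Also, $f_l$ is the $p$-th derivative of $\sum_ib_{l,i}\Xi(x-i)$, whose terms have disjoint supports. So the right side is at most $C\sum b_{l,i}^2$, and we may take $\mathsf B=Ca^2\tau s^{p-1}$. Hence $m\mathsf B\le Ca^2N^{p-1}$. By (8) and Lemma A.1(b), whenever $\zeta$ is below a small constant,

$$\mathbb E_\sigma\mathsf{Err}\ge cTa^2N^{p-1}.\tag{9}$$

**Information in demand.** Fix one perturbation $S$. Substitute $x=\theta_l^\top z/\tau-i$ for $z_1$, and $y=u/\tau$. The one-period $\chi^2$-divergence is at most

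$$C\iint(\partial_uS)^2\,du\,dz\le Ca^2s^{p-1}\iint_{\mathbb R^2}\big|\mathbb E_V[V\Psi'(x+Vy)]\big|^2dx\,dy.$$

By Plancherel's identity in $x$ and then in $y$, the last integral equals $\frac73\int|\widehat{\Psi'}(\xi)|^2|\xi|^{-1}d\xi$, which is finite. So $\zeta\le CTa^2s^{p-1}$.

**Information in stockouts.** For $|u|\le p$, the value $F_\sigma(u;z)$ is bounded away from $0$ and $1$. Whatever order is placed, the expected one-period divergence is therefore at most $C\int\sup_uS(u;z)^2dz$.

The quantity $|\mathbb E_V\Psi(x+Vy)|$ is at most $C\min\{1,1/|y|\}$, and it vanishes unless $|y|\ge(|x|-1)/2$. Its supremum over $y$ is thus at most $C/(1+|x|)$, which is square integrable. So $\zeta\le CTa^2s^{p-1}\tau$.

**Choice of scale.** We have $s^{p-1}\asymp\tau^\kappa$. In each row below, take the largest dyadic $\tau$ that keeps the bound on $\zeta$ below the required constant.

| Feedback | $N$ | Order of $a$ | Bound on $\zeta$ | Order of (9) |
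|---|---|---|---|---|
| demand | $s/\tau$ | $\tau^{p-\kappa}$ | $CT\tau^{2p-\kappa}$ | $T\tau^{p+1-\kappa}\asymp T^{\frac{p-1}{2p-\kappa}}$ |
| stockouts | $s/\tau$ | $\tau^{p-\kappa}$ | $CT\tau^{2p+1-\kappa}$ | $T\tau^{p+1-\kappa}\asymp T^{\frac p{2p+1-\kappa}}$ |
| stockouts | $1$ | $\tau$ | $CT\tau^{3+\kappa}$ | $T\tau^2\asymp T^{\frac{1+\kappa}{3+\kappa}}$ |

With Section A.2, this proves Theorem 3. For $\beta=\infty$, the first term of $\gamma_{\rm sales}$ is zero and Section A.2 is not needed. $\square$

## A.4 PROOF OF THEOREM 4

We place demand near a lattice, so that the CDF is flat near the critical quantile. Let $N\ge3$ be odd, $K=pN^2$ and $\mathcal N=\{0,\dots,N-1\}^p$. The feature is $z=x/N$, with $x$ uniform on $\mathcal N$. Introduce a sign $\sigma_l$ for each $l\in\mathcal N$.

Draw $l$ uniformly, then draw $X\in\{1,\dots,K\}$ with

$$\mathbb P(X\le i\mid l)=\frac1K\Big(i+\sigma_l\frac N{4\pi}\sin\frac{2\pi i}N\Big).$$

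Each point mass lies in $[\frac1{2K},\frac3{2K}]$. Let $U$ be independent and uniform on $\{1,\dots,K\}$, so that $\mathbb EX=\mathbb EU$. Let $Y$ equal

$$X-Nl^\top z,\qquad1+Nl^\top z-U,\qquad1-U,\qquad U$$

with probabilities $\rho_0$, $\rho_0$, $\rho-\rho_0$ and $1-\rho-\rho_0$. The demand is $(Y+K-1+U'/2)/(2K)$, with $U'$ independent and uniform on $[0,1]$. It lies in $[0,1]$ and is affine in $z$ with bounded coefficients. Its density is at most $6$, and its mean is a known constant.

At the realized features $Y$ is an integer. So the demand has no mass in an interval of length $1/(4K)$ that separates $Y\le0$ from $Y\ge1$. On this interval,

$$F_t-\rho=g_\sigma(z_t),\qquad g_\sigma(z)=a\sum_l\sigma_l\sin\frac{2\pi l^\top x}N,\qquad a=\frac{\rho_0N}{4\pi KN^p}.$$

Let $e_t=1$ if $c_t$ is at least the midpoint of this interval, and $e_t=-1$ otherwise. With $g=g_\sigma(z_t)$, the regret in period $t$ is at least

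$$\frac{(e_tg)^+}{8K}=\frac{|g|+e_tg}{16K}.$$

Since $N$ is odd, $\sum_l\sin^2(2\pi l^\top x/N)=N^p/2$ for every $x\ne0$. Khintchine's inequality $\mathbb E|\sum\sigma_lb_l|\ge\|b\|_2/\sqrt2$ (Szarek, 1976) then gives $\mathbb E|g|\ge aN^{p/2}/3$.

The sines are imaginary parts of orthonormal characters, so Lemma A.1(a) applies with $\mathsf B=a^2$ and $m=N^p$. Each of the $2K$ values of $Y$ has probability at least $\rho_0/K$. One flip changes that probability by at most $\rho_0/(KN^p)$. Hence $\zeta\le TN^{-2p}$.

Choose odd $N\asymp T^{1/(2p)}$ with $\zeta\le1/36$. Then $|\mathbb E\,e_tg|\le\mathbb E|\bar g_t(z_t)|\le aN^{p/2}/6$. The regret averaged over $\sigma$ is at least

$$\frac{TaN^{p/2}}{96K}\asymp TN^{-3-p/2}\asymp T^{\frac34-\frac3{2p}}.\qquad\square$$

# B LEMMAS ON BAND APPROXIMATION

Suppose $P(z)$ and $P'(z)$ are both within $C\delta$ of $G(z)$, where $\delta\le\tau_j$. The derivative bound and the support of $\psi_j$ give

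$$|\psi_j(u-P(z))-\psi_j(u-P'(z))|\le\frac{Ck\delta}{\tau_j}\,\mathbb 1\big[|u-G(z)|\le C\tau_j\big].\tag{10}$$

By Assumption 1, the event in (10) has probability at most $C\tau_j$.

## B.1 PROOF OF LEMMA 3.1

Let $B$ have center $(u_B,z_I)$ and $z$-projection $I$. Set

$$\nu_B=\mathbb P\big(|u_B-G(z_I)|\le C_1\tau_j\big)$$

for a large constant $C_1$. Then $\nu_B\le C\tau_j$. Part (b) holds because $G$ is Lipschitz and $\psi_j\le\mathbb 1_{(0,\tau_j)}$.

For (a), replacing $G$ by $P_I$ changes $R_j$ on $B$ by at most $Ck\varepsilon$, by (3) and (10). Write $u-P_I(z)=x_0+Z$, where $x_0=u_B-P_I(z_I)$. In the rescaled coordinates, $Z$ is a polynomial of degree at most $\bar d$. Its coefficients have $\ell_1$-norm at most $Cc_0\tau_j/k$, which is at most $\tau_j/(16k)$ for small $c_0$. Taylor's theorem gives

$$\Big|\psi_j(x_0+Z)-\sum_{l<k}\frac{\psi_j^{(l)}(x_0)}{l!}Z^l\Big|\le2^{-k}\le\frac1T.$$

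The coefficient $\ell_1$-norm is submultiplicative, so this polynomial has norm at most $\sum_l2^{-l}/l!\le2$. It vanishes unless $x_0\in[0,\tau_j]$, an event of probability at most $\nu_B$. Let $\theta_B$ be its expected coefficient vector. This proves (a).

For (c), fix the column of boxes over $I$. A central box has $|Q(u_B;z_I)-\rho|\le Ck^3\tau_j$. A given value of $G(z_I)$ is counted in $\nu_B$ for at most $Ck$ boxes of the column. If one of those boxes is central, then $|Q(G(z_I);z_I)-\rho|\le Ck^3\tau_j$. Since $Q(G(z_I);z_I)$ is uniform on $[0,1]$, the sum of $\nu_B$ over central boxes in the column is at most $Ck^4\tau_j$.

Under Assumption 4, a central box also has $|u_B-q(z_I)|\le Ck^3\tau_j$, where we use that $|u_B-q(z_I)|\le C$. So the column has at most $Ck^4$ central boxes. There are $\widetilde O(\tau_j^{-p}+\varepsilon^{-p/\beta})$ columns, and both claims follow. $\square$

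## B.2 PROOF OF LEMMA 3.2

Let $s$ range over the dyadic numbers from $s_-=[\varepsilon^{1/\beta}]_2$ to $s_+=[\min\{\tau_j,1\}^{1/\beta}]_2$. Put $\delta_{s_+}=\tau_j$, and $\delta_s=s^\beta$ for $s<s_+$. If $\beta=\infty$, only $s=1$ occurs. In all cases,

$$c\varepsilon\le\delta_s\le\tau_j,\qquad s\asymp\delta_s^{1/\beta},\qquad\sum_s\delta_s\le2\tau_j.$$

For a cube $I$ of side $s$, define a random member of $\mathcal D_j$ by

$$\phi_I(u,z)=\mathbb 1[z\in I]\,\big(\psi_j(u-P_I(z))-\psi_j(u-P_{I'}(z))\big).$$

Here $I'$ is the parent of $I$, and the second term is omitted when $s=s_+$. By (3), $|\phi_I|$ obeys the bound (10) with $\delta=\delta_s$. The sum of $\phi_I$ over the cubes containing $z$ telescopes to $\psi_j(u-P_{I_-}(z))$, where $I_-$ is the smallest of them. By (3) and (10), its expectation is within $Ck\varepsilon$ of $R_j(u,z)$.

We now discard the paths that pass far from the critical quantile. For a large constant $C_2$, let

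$$\mathcal A_I=\big\{|Q(G(z_I);z_I)-\rho|\le k^3\tau_j+C_2(\tau_j+s)\big\},\qquad\mu_s(\phi)=\sum_{I\text{ of side }s}\mathbb P(\mathcal A_I,\ \phi_I=\phi).$$

Members of $\mathcal D_j$ are indexed by their cubes. So the entries of $\mu_s$ are at most one, and the supports are disjoint.

Suppose $(u,z)$ is $j$-central and $\phi_I(u,z)\ne0$. Then $z\in I$ and $|u-G(z)|\le C\tau_j$. Since $G$ and $Q$ are Lipschitz, $\mathcal A_I$ holds. So the truncation changes nothing at central points. At every point, (10) gives $|\bar R_j|\le\sum_sCk\delta_s\le Ck\tau_j$. This proves (a).

Since $Q(G(z_I);z_I)$ is uniform, $\mathbb P(\mathcal A_I)\le Ck^3(\tau_j+s)$. Together with (10), this gives (b) with

$$M_s=Ck^3s^{-p}(\tau_j+s),\qquad W_s=Ck^2\delta_s^2/\tau_j.$$

The first two claims in (c) follow at once. For the third,

$$M_sW_s=\widetilde O\big(\delta_s^{2-p/\beta}+\delta_s^{2-\kappa}/\tau_j\big).$$

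Each term is a power of $\delta_s$, so it is largest at $\delta_s=c\varepsilon$ or at $\delta_s=\tau_j$. Finally, $\tau_j^{2-p/\beta}=\tau_j^{1-\kappa}\tau_j^{1-1/\beta}\le2\tau_j^{1-\kappa}$. $\square$

# C LEMMAS ON ONLINE REGRESSION

We prove Lemma 3.4. Fix $j$, and drop it from $y_{j,t}$, $r_{j,t}$, $v_j$ and $\tau_j$. The choice of $\varepsilon$ in Algorithm 1 gives

$$T\varepsilon^2=\varepsilon^{-p/\beta}=(T\varepsilon^{2-p/\beta})^{1/2}\ge1.\tag{11}$$

## C.1 THE RIDGE LEARNER

Fix a central box $B$, and let sums run over the visits to it. Let $\widetilde r_t$ be the raw forecast, let $A_t$ be the matrix inverted in it, and put $h_t=\varphi_t^\top A_t^{-1}\varphi_t$. The inequality of Vovk (2001) and Azoury & Warmuth (2001) states that, for every sequence and every $\theta$,

$$\sum_t(\widetilde r_t-y_t)^2\le\sum_t(\theta^\top\varphi_t-y_t)^2+\frac{d_0}v\|\theta\|_2^2+\sum_ty_t^2h_t.$$

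Since $\|\varphi_t\|_2^2\le d_0$, we have $h_t\le v$. The identity $1-h_t=\det(A_t-\varphi_t\varphi_t^\top)/\det A_t$ gives $\sum_th_t\le d_0\log(1+T)$.

Take $\theta=\theta_B$ and take expectations. Conditional on the past and on $c_t$, the label has mean $r_t$ and second moment at most $r_t$. Clipping moves the forecast closer to $r_t$. So the clipped forecast $\widehat r_t$ satisfies

$$\mathbb E\sum_t(\widehat r_t-r_t)^2\le\mathbb E\sum_t(\theta_B^\top\varphi_t-r_t)^2+Cd_0\nu_B+\mathbb E\sum_tr_th_t.$$

By Lemma 3.1(a) and (5), each term of the first sum on the right is at most $C(k^2\varepsilon^2+\xi_t^2)$. If $\xi_t\le\tau$, then $r_t\le\nu_B$ by Lemma 3.1(b). Otherwise $r_th_t\le v^2\le L^2\xi_t^2$. So the last sum is at most $\nu_Bd_0\log(1+T)+L^2\sum_t\xi_t^2$.

Summing over central boxes with Lemma 3.1(c) and (11) gives $\widetilde O(\alpha+T\varepsilon^2+\tau^{1-p})$. A visit to any other box has squared error at most $v^2$. By (5), those visits contribute at most $Ck^{-6}(\mathsf{Err}+\alpha)$. $\square$

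## C.2 THE MIXTURE LEARNER

Choose a rate $\eta_s\in\{2^{-1},\dots,2^{-k}\}$ for each $s$, and put $\mu(\phi,\eta)=\sum_s\mu_s(\phi)\mathbb 1[\eta=\eta_s]$. Define the nonnegative potential

$$\Phi_t=\sum_{\phi,\eta}\frac1\eta\Big(\mu\log\frac\mu{\pi_t}-\mu+\pi_t\Big).$$

The initialization gives $\Phi_1\le1+Ck\sum_sM_s/\eta_s$.

Let $\widetilde r_t$ and $\widehat r_t$ be the raw and clipped forecasts. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, Lemma 3.2(b) gives

$$\Phi_{t+1}-\Phi_t\le(y_t-\widehat r_t)\big(\widetilde r_t-\bar R_j(w_t)\big)+(y_t-\widehat r_t)^2\sum_s\eta_sW_s.$$

Condition on the past and on $c_t$. The mean of $(y_t-\widehat r_t)^2$ is at most $r_t+\widehat r_t^2\le2v$. Since $r_t\in[0,v]$, clipping gives $(r_t-\widehat r_t)(\widetilde r_t-\widehat r_t)\le0$. Hence

$$(r_t-\widehat r_t)\big(\widetilde r_t-\bar R_j(w_t)\big)\le(r_t-\widehat r_t)\big(\widehat r_t-\bar R_j(w_t)\big)\le-\tfrac12(r_t-\widehat r_t)^2+\tfrac12\big(r_t-\bar R_j(w_t)\big)^2.$$

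Summing over $t$ and using $\Phi_{T+1}\ge0$,

$$\mathbb E\sum_t(\widehat r_t-r_t)^2\le\mathbb E\sum_t\big(r_t-\bar R_j(w_t)\big)^2+2+\sum_s\Big(\frac{CkM_s}{\eta_s}+4\eta_sTvW_s\Big).$$

By Lemma 3.2(a) and (5), the first term on the right is at most $Ck^{-4}\mathsf{Err}+\widetilde O(\alpha+T\varepsilon^2)$.

With the best available $\eta_s$, the $s$-th summand of the last term is $\widetilde O\big(M_s+vW_s+\sqrt{TvM_sW_s}\big)$. By Lemma 3.2(c), and since $v\asymp\tau\le2$ and $\kappa\le p/\beta$,

$$vM_sW_s=\widetilde O\big(\tau^{2-\kappa}+\varepsilon^{2-p/\beta}\big).$$

By (11), each summand is therefore $\widetilde O\big(T\varepsilon^2+(T\tau^{2-\kappa})^{1/2}\big)$. There are at most $k+1$ summands, which completes the proof. $\square$
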